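\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Mean Value Approach to the $q$-Binomial Distribution: Short Proof and Correction of the Generalized de Moivre-Laplace Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suyari and Scarfone stated a de Moivre-Laplace theorem for a $q$-deformed binomial distribution, $0<q<2$.
Their argument uses a refined $q$-Stirling formula and an expansion of the Tsallis entropy.
We replace both by an exact integral identity and the mean value theorem.
For $1\le q<2$, this proves the theorem as stated and adds a rate to its second assertion.
For $0<q<1$, we show that the statement is false as printed, and we prove a corrected version under the usual cutoff convention.
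In that version the expansion contains an explicit extra term, and the relative-error approximation holds away from the edge of the support.
The same identity yields convergence to the $q$-Gaussian density.
This occurs on the scale $n^{q/2}$ for $0<q<2$ if the weights are shifted by their maximum and normalized linearly, and on the scale $n^{q/(3-q)}$ for $0<q<3/2$ under the original normalization.
\end{abstract}

\maketitle

\section{Introduction}

The classical de Moivre-Laplace theorem has two familiar proofs.
One estimates each factorial by Stirling's formula.
The other compares each binomial probability with the central one, so that most factors cancel before anything is estimated.

Suyari and Scarfone \cite{SS26} take the first route for a deformed binomial distribution $b(k)=b_q(k;n,r)$, whose definition is recalled in Section \ref{sec:binomial}.
Fix $0<q<2$ and $0<r<1$, and write
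\begin{equation}
s=1-r,\quad m=\lfloor nr\rfloor,\quad P=b(m),\quad \sigma^2=n^qrs,\quad x_k=\frac{k-nr}{\sigma}.
\end{equation}
Their Theorem 18 asserts that, for each $L>0$ and uniformly in $|x_k|\le L$,
\begin{align}
\ln_q b(k)&=\ln_q P-\tfrac12x_k^2+O\big(n^{-(2-q)/2}\big),\label{A}\\
b(k)&=P\exp_q\Big(-\frac{x_k^2}{2P^{1-q}}\Big)(1+o(1)).\label{B}
\end{align}
Both formulas compare $b(k)$ with the central term, and neither requires the value of that term.
The second route is therefore the natural one, and we follow it here.

\subsection{Contributions: A Proof via the Mean Value Theorem}

The steps and results are the following.
\begin{enumerate}
\item[(i)] Directly from the definition, we write the difference between the $q$-logarithmic weights at $k$ and $m$ as an integral of three differences of $\ln_q$ (Lemma \ref{lem:exact}).
\item[(ii)] The mean value theorem, applied to these differences, gives a local expansion for all $0<q<2$ (Proposition \ref{prop:local}).
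\item[(iii)] For $1\le q<2$, formulas (\ref{A}) and (\ref{B}) follow at once. For $0<q<1$, we obtain corrected forms (Theorem \ref{thm:main}). The printed forms are false in that range (Proposition \ref{prop:sharp}).
\item[(iv)] As a complement, we prove convergence to the $q$-Gaussian density for $b$ when $q<3/2$, and for a linearly normalized variant when $q<2$ (Theorem \ref{thm:density}).
\end{enumerate}
The whole proof of the generalized de Moivre-Laplace theorem consists of the proofs of Lemma \ref{lem:exact}, Proposition \ref{prop:local} and Theorem \ref{thm:main}.

\subsection{Related Works and Organization}

The $q$-Stirling formula and the $q$-binomial coefficients are due to Suyari \cite{Suyari06}, who also observed a $q$-Gaussian shape numerically.
The distribution $b$ was introduced in Ref.~\onlinecite{SS14}.
The only earlier argument for (\ref{A}) and (\ref{B}) that we know is that of Ref.~\onlinecite{SS26}.
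It quotes the refined $q$-Stirling formula, converts it into an expansion involving the Tsallis entropy, and applies Taylor's formula with a cubic remainder.
None of these steps is needed below.

Comparison with the central term is a classical idea, for which we follow Feller \cite{Feller}.
Cerf \cite{Cerf} gives a recent version for $q=1$ that avoids Stirling's formula.
The quantities $\ln_q(t/r)$ in our identity have a discrete counterpart in the work of Okamura \cite{Okamura}, who uses them to define a different deformation of the multinomial distribution.
Other limit theorems with $q$-Gaussian limits \cite{UTS,BO} concern different models.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:binomial} derives the integral identity.
Section \ref{sec:main} proves the theorem and shows why the corrections are needed.
Section \ref{sec:density} treats the limit densities, and Section \ref{sec:conclusion} summarizes.

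\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $q\in(0,2)$ and $r\in(0,1)$ are fixed and $n$ is sufficiently large.
Implied constants may depend on fixed parameters, but not on $n$ or $k$.

\begin{definition}[$q$-logarithm, $q$-exponential]
For $q\ne1$, $u>0$ and $1+(1-q)z>0$, let
\begin{equation}
\ln_q u=\frac{u^{1-q}-1}{1-q},\qquad \exp_q z=[1+(1-q)z]^{1/(1-q)}.
\end{equation}
For $q=1$, these functions are $\ln$ and $\exp$.
For $q<1$, we use the usual cutoff: $\exp_q z=0$ when $z\le-1/(1-q)$.
\end{definition}

We need the derivative $(\ln_q)'(u)=u^{-q}$ and two identities, each checked by substitution:
\begin{align}
\ln_q(t/a)&=\ln_q t-t^{1-q}\ln_{2-q}a &&(t,a>0),\label{id1}\\
\exp_q(\ln_q B+z)&=B\exp_q\big(z/B^{1-q}\big) &&(B>0).\label{id2}
\end{align}
The second holds whenever either side is defined.

\section{The Generalized Binomial Distribution and Its Integral Representation}
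\label{sec:binomial}

\subsection{Definition of the Distribution}

\begin{definition}[$q$-binomial distribution \cite{SS26,SS14}]
\label{def:b}
Let $F(k)=\sum_{j=1}^k\ln_q j$, the $q$-logarithm of the $q$-factorial.
For $0\le k\le n$, put
\begin{equation}
\ell(k)=F(n)-F(k)-F(n-k)+\frac{k^{2-q}\ln_{2-q}r+(n-k)^{2-q}\ln_{2-q}s}{2-q}+c_n
\label{ell}
\end{equation}
and $b(k)=\exp_q\ell(k)$, where $c_n$ is chosen so that $\sum_k b(k)=1$.
\end{definition}

The constant $c_n$ is written $\ln_qC_q$ in Ref.~\onlinecite{SS26}.
It exists and is unique, because the sum is continuous in $c_n$, is strictly increasing where positive, and tends to $0$ and $\infty$ at the two ends of its domain.

We have $\ell(k)=\ln_q b(k)$ whenever $b(k)>0$, and for $q\ge1$ this covers every $k$.
For $q<1$, Ref.~\onlinecite{SS26} imposes this equality for every $k$ as well.
The proof of Proposition \ref{prop:sharp}(a) shows that this is impossible for large $n$, which is the reason for the cutoff.

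\subsection{Exact Comparison with the Central Term}

For $0<t<n$, define
\begin{equation}
g(t)=\ln_q\frac tr-\ln_q\frac{n-t}{s},\qquad d(t)=\ln_q\lceil t\rceil-\ln_q t .
\end{equation}
Both functions are integrable, since $q<2$.

\begin{lemma}
\label{lem:exact}
For every integer $0\le k\le n$,
\begin{equation}
\ell(k)-\ell(m)=\int_m^k\big[-g(t)+d(n-t)-d(t)\big]\,dt .
\label{exact}
\end{equation}
\end{lemma}

\begin{proof}
Since $F(k)=\int_0^k\ln_q\lceil t\rceil\,dt$, identity (\ref{id1}) gives
\[
F(k)-\frac{k^{2-q}}{2-q}\ln_{2-q}r=\int_0^k\Big[\ln_q\frac tr+d(t)\Big]dt .
\]
The same holds with $(n-k,s)$ in place of $(k,r)$.
Hence
\[
\ell(k)=F(n)+c_n-\int_0^k\Big[\ln_q\frac tr+d(t)\Big]dt-\int_k^n\Big[\ln_q\frac{n-t}s+d(n-t)\Big]dt .
\]
Subtract the value at $m$.
\end{proof}

\section{Generalized de Moivre-Laplace Theorem via the Mean Value Theorem}
\label{sec:main}

\subsection{Local Expansion: The Scaling Law}

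Put
\begin{equation}
T_k=\frac12x_m^2+\gamma\,\frac{k-m}{n^q},\qquad \gamma=\frac{s^{-q}-r^{-q}}2 .
\end{equation}

\begin{proposition}
\label{prop:local}
Let $1\le h=o(n)$.
Uniformly for $|k-nr|\le h$,
\begin{equation}
\ell(k)-\ell(m)=-\tfrac12x_k^2+T_k+O\big(h^3n^{-1-q}\big).
\label{local}
\end{equation}
\end{proposition}

\begin{proof}
If $a>0$ is fixed and $u,v=an+O(h)$, the mean value theorem gives
\[
\ln_qu-\ln_qv=\frac{u-v}{(an)^q}\big(1+O(h/n)\big).
\]
Apply this to $g(t)$, $d(n-t)$ and $d(t)$, with $a=1$, $s$ and $r$ respectively.
Since $t/r-(n-t)/s=(t-nr)/(rs)$, the integrand of (\ref{exact}) equals
\[
-\frac{t-nr}{\sigma^2}+\frac{t-\lfloor t\rfloor}{(ns)^q}-\frac{\lceil t\rceil-t}{(nr)^q}+O\big(h^2n^{-1-q}\big).
\]
The first term integrates to $(x_m^2-x_k^2)/2$.
Each of $t-\lfloor t\rfloor$ and $\lceil t\rceil-t$ integrates to $(k-m)/2$.
Finally, $|k-m|\le2h$.
\end{proof}

\subsection{Proof of the Generalized de Moivre-Laplace Theorem}

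\begin{theorem}[Generalized de Moivre-Laplace Theorem]
\label{thm:main}
Let $0<q<2$, $0<r<1$ and $L>0$.
The following hold uniformly for $|x_k|\le L$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] We have $T_k=O(n^{-q/2})$ and
\begin{equation}
\ell(k)=\ell(m)-\tfrac12x_k^2+T_k+O\big(n^{-(2-q)/2}\big).
\label{Aprime}
\end{equation}
\item[(ii)] If $q\ge1$, then (\ref{A}) and (\ref{B}) hold, and the $o(1)$ in (\ref{B}) is $O(n^{-(2-q)/2})$.
\item[(iii)] If $q<1$, then $P>0$ for large $n$, and
\begin{equation}
b(k)=P\exp_q\Big(-\frac{x_k^2}{2P^{1-q}}+o(1)\Big).
\label{Bprime}
\end{equation}
In particular, let $u_k=(1-q)x_k^2/(2P^{1-q})$ and fix $\eta>0$.
Then (\ref{B}) holds uniformly over those $k$ with $|u_k-1|\ge\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $h=L\sigma$ in Proposition \ref{prop:local}.
The bound on $T_k$ follows from $|x_m|\le1/\sigma$ and $k-m=O(\sigma)$.

(ii) Here $\ell=\ln_qb$ and $n^{-q/2}\le n^{-(2-q)/2}$, so (i) gives (\ref{A}).
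By (\ref{id2}), the main term of (\ref{B}) is
\[
y_k=\exp_q\big(\ln_qP-\tfrac12x_k^2\big).
\]
Both $b(k)$ and $y_k$ lie in $(0,1]$, where $u^{-1}\le u^{-q}$.
Integrating this inequality between them gives
\[
|\ln b(k)-\ln y_k|\le|\ln_qb(k)-\ln_qy_k|=O\big(n^{-(2-q)/2}\big).
\]

(iii) Here (i) gives, on every fixed window,
\begin{equation}
\ell(k)=\ell(m)-\tfrac12x_k^2+O(1/\sigma).
\label{crude}
\end{equation}
We only need a lower bound on $P$.
The sequence $\ell$ is concave, because $F(k)$ and $k^{2-q}$ are convex while $\ln_{2-q}r$ and $\ln_{2-q}s$ are negative.
Fix $L_0>\sqrt{2/(1-q)}$.
By (\ref{crude}), the inequality $\ell(k)<\ell(m)-1/(1-q)$ holds at the two outermost integers of the window $|x_k|\le L_0$.
By concavity it holds beyond them.
As $\ell(m)\le0$, the distribution vanishes outside this window.

Thus some $j$ in the window has $b(j)\ge(2L_0\sigma+1)^{-1}$.
Applying (\ref{crude}) at $j$, we find $c>0$ such that
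\begin{equation}
1+(1-q)\ell(m)\ge b(j)^{1-q}-O(1/\sigma)\ge c\,\sigma^{q-1}.
\label{lower}
\end{equation}
Hence $P>0$, $\ell(m)=\ln_qP$ and $P^{1-q}\ge c\,\sigma^{q-1}$.
Now (\ref{id2}) turns (\ref{crude}) into (\ref{Bprime}), with error $O(\sigma^{-q})$.

Formula (\ref{Bprime}) reads $b(k)=P[1-u_k+o(1)]_+^{1/(1-q)}$, where $[z]_+=\max(z,0)$.
This gives (\ref{B}) when $u_k\le1-\eta$.
When $u_k\ge1+\eta$, both sides of (\ref{B}) vanish for large $n$.
\end{proof}

\subsection{Necessity of the Corrections for $q<1$}

\begin{proposition}
\label{prop:sharp}
Let $0<q<1$ and $L>\sqrt{2/(1-q)}$.
\begin{enumerate}
\item[(a)] No sequence of probability distributions satisfies (\ref{A}).
\item[(b)] With $\ell(k)$ and $\ell(m)$ in place of $\ln_qb(k)$ and $\ln_qP$, formula (\ref{A}) holds if and only if $r=1/2$ and $q\ge2/3$.
\item[(c)] If $r\ne1/2$, then (\ref{B}) does not hold uniformly on $|x_k|\le L$.
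\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\ln_q$ maps $[0,1]$ onto an interval of length $1/(1-q)$.
The right sides of (\ref{A}) and (\ref{Aprime}) vary over the window by $L^2/2+o(1)$, which is larger.

(b) By (\ref{Aprime}), the question is whether $T_k=O(n^{q/2-1})$ uniformly.
If $r\neq1/2$, then $\gamma\ne0$, and $|T_k|$ has the larger order $n^{-q/2}$ at $k=\lfloor nr+L\sigma\rfloor$.
If $r=1/2$, then $T_k=0$ for even $n$ and $T_k=n^{-q}/2$ for odd $n$.
The latter is $O(n^{q/2-1})$ exactly when $q\ge2/3$.

(c) Define $R>0$ by $R^2=2\sigma^2P^{1-q}/(1-q)$.
Then $R\le L\sigma=o(\sqrt n)$, and $R\to\infty$ by (\ref{lower}).
Let $k$ be the largest integer less than $nr+R$, so that $D=R^2-(k-nr)^2$ lies in $(0,2R]$.
With $y_k$ as above, Proposition \ref{prop:local} for $h=R$ gives
\[
y_k^{1-q}=\frac{1-q}{2\sigma^2}D,\qquad
b(k)^{1-q}=\frac{1-q}{2\sigma^2}\big[D+2rs\gamma R+o(R)\big]_+ .
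\]
Thus $(b(k)/y_k)^{1-q}=[1+\delta_n]_+$ with $|\delta_n|\ge rs|\gamma|-o(1)$, and this does not tend to $1$.
\end{proof}

\begin{remark}
The two parts of $T_k$ are lost at two places in Ref.~\onlinecite{SS26}.
The term $-\frac12(\ln_qk+\ln_q(n-k))$ of Eq.~(14) there is omitted from Eq.~(43), and $nr$ is later treated as an integer.
The boundedness used in (a) also affects the large deviation statement of that paper.
For $q<1$, the limit on the left of its Eq.~(30) is $0$ for every distribution, so that formula cannot hold for $x\ne r$.
\end{remark}

\section{Convergence to the $q$-Gaussian Density}
\label{sec:density}

The proof in Ref.~\onlinecite{SS26} ends with a further claim, Eq.~(51), that $\sigma b(k)$ tends to a $q$-Gaussian density.
We show that its validity depends on the normalization.
Put
\[
Z=\int_{\mathbb R}\exp_q(-y^2/2)\,dy,\qquad G(y)=Z^{-1}\exp_q(-y^2/2),\qquad M=\max_k\ell(k).
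\]
For $h>0$ and $0\le k\le n$, let
\[
w_h(k)=\exp_q\big(\sigma^2h^{-2}(\ell(k)-M)\big).
\]
Both $w_h$ and $b$ are extended by zero to the other integers.

\begin{lemma}
\label{lem:profile}
If $h\to\infty$ and $h=o(n)$, then $w_h(\lfloor nr+hy\rfloor)\to\exp_q(-y^2/2)$ locally uniformly in $y$, and $\sum_kw_h(k)\sim Zh$.
\end{lemma}

\begin{proof}
We first find constants $a,A>0$ such that
\begin{equation}
\sigma^2(\ell(k)-\ell(m))\le A-a(k-nr)^2\qquad(0\le k\le n).
\label{global}
\end{equation}
Let $\rho=\min(r,s)$.
Both $t/r$ and $(n-t)/s$ are at most $n/\rho$, so the mean value theorem gives $g(t)/(t-nr)\ge\rho^q/\sigma^2$.
Also $g=O(\sigma^{-2})$ on $[m,nr]$.
Therefore
\[
\sigma^2\int_m^kg(t)\,dt\ge\tfrac12\rho^q(k-nr)^2-O(1).
\]
If $|k-nr|\le\rho n/2$, the $d$-terms in (\ref{exact}) are $O(n^{-q})$, so they contribute $O(|k-nr|+1)$ to the left side of (\ref{global}).
Otherwise we use $d\ge0$ and the telescoping bound
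\[
\int_0^nd(t)\,dt\le\int_0^1d(t)\,dt+\ln_qn=o(n^{2-q}).
\]
The contribution is then $o(n^2)=o((k-nr)^2)$.
This proves (\ref{global}), and in particular $0\le\sigma^2(M-\ell(m))\le A$.

For $k=\lfloor nr+hy\rfloor$ with $|y|\le Y$, Proposition \ref{prop:local} with radius $Yh+1$ now gives
\[
\sigma^2h^{-2}(\ell(k)-M)=-\tfrac12y^2+O(1/h+h/n).
\]
This proves the first claim.
By (\ref{global}), for $h\ge1$ and all $y$,
\[
w_h(\lfloor nr+hy\rfloor)\le\exp_q\big(\min\{0,\,A-a[|y|-1]_+^2\}\big).
\]
The right side is integrable, since it has compact support for $q<1$, Gaussian decay for $q=1$, and order $|y|^{-2/(q-1)}$ for $1<q<2$.
The left side has integral $h^{-1}\sum_kw_h(k)$.
Dominated convergence gives the second claim.
\end{proof}

\begin{theorem}[Limit densities]
\label{thm:density}
Let $0<r<1$.
The following limits hold locally uniformly and in $L^1(\mathbb R)$.
\begin{enumerate}
\item[(i)] For $0<q<2$, the linearly normalized distribution $\tilde b(k)=w_\sigma(k)/\sum_jw_\sigma(j)$ satisfies
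\[
\sigma\,\tilde b(\lfloor nr+\sigma y\rfloor)\to G(y).
\]
\item[(ii)] For $0<q<3/2$, the distribution of Definition \ref{def:b} satisfies
\[
\tau\, b(\lfloor nr+\tau y\rfloor)\to G(y),\qquad \tau=\big(Z^{q-1}rs\,n^q\big)^{1/(3-q)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All the functions involved are probability densities in $y$.
By Scheff\'e's theorem \cite{Billingsley}, pointwise convergence of probability densities to a probability density implies convergence in $L^1$.
It thus suffices to prove locally uniform convergence.
Part (i) is Lemma \ref{lem:profile} with $h=\sigma$.

In (ii), we have $\tau\to\infty$, and $\tau=o(n)$ because $q<3/2$.
For $\lambda>0$, put $B=\lambda/(Z\tau)$ and $h=\lambda^{(1-q)/2}\tau$.
Then $h^2=\sigma^2B^{1-q}$, so (\ref{id2}) gives
\begin{equation}
\exp_q\big(\ln_qB+\ell(k)-M\big)=B\,w_h(k).
\label{family}
\end{equation}
The sum of the left side over $k$ increases with $\lambda$.
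For fixed $\lambda$, it tends to $BZh=\lambda^{(3-q)/2}$ by Lemma \ref{lem:profile}.
At $\lambda_n=Z\tau\max_kb(k)$, the left side is $b(k)$, so the sum is $1$.
Comparison with fixed values of $\lambda$ on either side of $1$ shows that $\lambda_n\to1$.
For $\lambda=\lambda_n$ we therefore have $h\sim\tau$ and $\tau B\to1/Z$.
The claim follows from (\ref{family}) and Lemma \ref{lem:profile}.
\end{proof}

\begin{remark}[Contrast between the two normalizations]
For $b$ itself, a $q$-Gaussian density limit on the scale $\sigma$ holds only at $q=1$.
If $q<1$, part (ii) gives $\sigma P\sim\sigma/(Z\tau)\to\infty$.
If $1<q<2$, summing (\ref{B}) over $|x_k|\le1$ gives $P=O(1/\sigma)$.
Then (\ref{B}) shows that $b(k)\sim P$ on every window $|x_k|\le L$.
Hence $\limsup 2L\sigma P\le1$ for all $L$, so $\sigma P\to0$.

The numerical section of Ref.~\onlinecite{SS26} describes a shift by the maximal weight followed by linear normalization.
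We read this as the distribution $\tilde b$, for which part (i) proves the convergence reported there.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The generalized de Moivre-Laplace theorem concerns differences of $q$-logarithmic weights.
These differences have the exact representation (\ref{exact}), and the mean value theorem is enough to estimate them.
This proves the theorem of Suyari and Scarfone as stated for $1\le q<2$.
For $0<q<1$, where the printed statement fails, it proves the corrected formulas (\ref{Aprime}) and (\ref{Bprime}).
No asymptotic formula for the $q$-factorial is required in either case.

\end{document}
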